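# Reweighted Conformal Information Selects Features Optimally: A ln ln K Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Shannon mutual information and conformal set-size reduction are natural criteria for choosing features that make prediction sets small. We show that both are far from optimal as greedy rules, and we construct an optimal one. Suppose that the features are conditionally independent given a label with $K$ values, and that some $k$ of them admit prediction sets with expected size $L$ and miscoverage $\alpha$. For any $T>1$, greedy selection with a reweighted integral of conformal mutual information finds $k(T\ln\ln K+O(1))$ features. For every $R\ge1$, these admit sets with expected size $RL$ and miscoverage at most
$$\frac{T}{T-1}\,\alpha+\frac1{4R}+\epsilon .$$
It is NP-hard to improve the rate $\ln\ln K$, the factor $T/(T-1)$, or the term $1/(4R)$. For top-$L$ prediction, including ordinary Bayes error, we keep the size $L$ and remove the term $1/(4R)$, which gives the exact approximation threshold. In comparison, greedy Shannon information needs $\Theta(k\ln K)$ features in the worst case, and greedy set-size reduction can need arbitrarily many.

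## 1 Introduction

Conformal prediction attains a prescribed coverage level from any collection of features (Vovk et al., 2005). The choice of features therefore shows up in the size of the prediction sets. When measurements are costly, one wants a small collection that yields small sets.

Zhang and Bates (2026) relate this goal to information theory. They define conformal mutual informations $I_\lambda$, show that the set-size reduction $\Delta_\alpha$ is bracketed by two members of the family up to error terms, and prove that Shannon information equals $\int_0^1I_\lambda\,d\lambda$. In their experiments, greedy selection by $\Delta_\alpha$ and by Shannon information produces different feature orderings. This raises two questions. Does either rule come close to the best subset of features? If not, which weighting of the family $I_\lambda$ does?

The difficulty is that set size is governed by a quantile of the surprisal $-\ln p(Y\mid X)$, while the classical greedy guarantee concerns its mean. Cases that the best predictor simply leaves uncovered can carry $\ln K$ nats each, and they can absorb the whole budget. The known guarantees for related test selection problems lose a factor of at least order $\ln K$.

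We answer both questions for conditionally independent features. (i) We construct a reweighting of $I_\lambda$ whose greedy rule loses only a factor of order $\ln\ln K$ in the number of features. (ii) We prove matching NP-hardness, including the leading constant, and isolate a further price $1/(4R)$ that arises because conformal sets vary in size across inputs. (iii) We determine the worst-case behavior of the two existing rules.

## 2 Preliminaries

**Model.** The label is $Y\in[K]=\{1,\dots,K\}$. A base feature $Z$ is always observed, and $X_1,\dots,X_m$ are candidate features. All variables take finitely many values. We assume throughout that *the candidates are independent given $(Y,Z)$*. The prior and the noise are otherwise arbitrary. For $S\subseteq[m]$, write
$$p_S=p(Y\mid Z,X_S)$$
for the posterior probability of the true label. Our algorithm only needs samples of $p_S$ for sets $S$ of its choice. Our lower bounds hold even when the tables $p(y,z)$ and $p(x_j\mid y,z)$ are given explicitly.

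**Prediction sets.** A predictor using $S$ is a possibly randomized set $\Gamma(Z,X_S)\subseteq[K]$. Define
$$\mathrm{mis}_L(S)=\min_{\mathbb E|\Gamma|\le L}\mathbb P(Y\notin\Gamma),\qquad \mathrm{err}_L(S)=\min_{|\Gamma|\le L\text{ always}}\mathbb P(Y\notin\Gamma).$$
The second quantity, defined for integer $L$, is the top-$L$ error, and $\mathrm{err}_1$ is the Bayes error. Both are nonincreasing in $S$ and $L$.

Superlevel sets of the posterior, with ties broken at random, attain $\mathrm{mis}_L$ (Sadinle et al., 2019). These are the sets produced by split conformal prediction with the oracle probability score. Thus, if $\mathrm{mis}_L(S)\le\beta$, calibration at any miscoverage level above $\beta$ gives expected size at most $L$, with probability tending to one as the calibration sample grows.

**Conformal information.** For $\lambda\in(0,1]$, the conformal entropy and mutual information of Zhang and Bates (2026) are
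$$H_\lambda(Y\mid W)=\mathbb E\sum_y\min\{1,p(y\mid W)/\lambda\},\qquad I_\lambda(X;Y\mid W)=H_\lambda(Y\mid W)-H_\lambda(Y\mid X,W).$$
We write $H$ and $I$ for the Shannon quantities, in nats.

## 3 Feature Selection by Reweighted Conformal Information

We first define the criterion, then state its guarantee and the matching lower bounds. Proofs are in Appendix A.

### 3.1 A reweighted information criterion

Fix a budget $k$, a size $L>0$, a miscoverage $\alpha\in[0,1)$, and constants $T>1$ and $\epsilon\in(0,1)$. Let
$$g(x)=(1+x)\ln(1+x)-x\ln x,\qquad V_S=g\Big(\frac1{Lp_S}\Big).$$
The variable $V_S$ is a smoothed count of the nats that the true label must still gain to reach probability $1/L$. We use the following constants, none of which depends on $K$, $k$ or $L$:
$$\eta=\frac{\epsilon}{7+4/(T-1)},\qquad \gamma=\frac{\alpha+4\eta}{T-1},\qquad b=\alpha+\gamma+3\eta,$$
$$s_0=\frac{1+g(1/\eta)}{\eta},\qquad A=\frac{s_0}{\eta},\qquad \kappa=\frac{(1+A)^2}{\eta^5}.$$

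**Definition 1 (Reweighted conformal entropy).** Let
$$\Psi_s(v)=\ln\Big(1+\frac vs\Big)+\frac{\kappa v}{1+v},\qquad F(S)=\min_{s\ge s_0}\Big\{b\ln\frac s{s_0}+\mathbb E\,\Psi_s(V_S)\Big\}.$$

The minimization is one-dimensional and convex in $\ln s$. The **greedy rule** starts from $G=\emptyset$ and adds the feature that lowers $F$ the most. It stops when no feature lowers $F$ by more than $\gamma/k$.

**Proposition 1 (Integral representation).** *For each $s\ge s_0$ there is a weight $w_s>0$, with $w_s(\lambda)\sim1/\ln\frac1{L\lambda}$ as $\lambda\to0$, such that*
$$\mathbb E\,\Psi_s(V_S)-\mathbb E\,\Psi_s(V_{S\cup\{j\}})=\int_0^1w_s(\lambda)\,I_\lambda(X_j;Y\mid Z,X_S)\,d\lambda .$$

Shannon information uses the weight $1$ and values all nats equally. The weight $w_s$ values a nat in inverse proportion to the number still missing. A hopeless case can then contribute only about $\ln\ln K$ to the criterion.

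### 3.2 Guarantee for greedy selection

**Theorem 1 (Greedy guarantee).** *There is a constant $C=C(T,\epsilon)$ such that the greedy rule returns a set $G$ with*
$$|G|\le k\big(T\ln\ln(e+K/L)+C\big).$$
*For every $S$ with $|S|\le k$, the following hold.*

*(a) If $\mathrm{mis}_L(S)\le\alpha$, then for every $R\ge1$,*
$$\mathrm{mis}_{RL}(G)\le\frac T{T-1}\,\alpha+\frac1{4R}+\epsilon .$$

*(b) If $L$ is an integer and $\mathrm{err}_L(S)\le\alpha$, then*
$$\mathrm{err}_L(G)\le\frac T{T-1}\,\alpha+\epsilon .$$

*A Monte Carlo version has the same guarantees with probability $1-\delta$. For fixed $T$, it uses a number of samples and arithmetic operations polynomial in $m$, $k$, $\ln(e+K/L)$, $1/\epsilon$ and $\ln(1/\delta)$.*

The proof shows that the stopping condition has two consequences. First, few of the cases covered by $S$ are still far from the level $1/L$. Second, for labels near that level, the unobserved features of $S$ can be replaced by independent synthetic draws. We then run the competing predictor on the synthetic features.

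This simulation cannot tell which inputs need a large set, whereas the competitor may be able to. If the labels near the level $1/L$ have posterior mass $\mu$, we can afford the simulated set with probability $R\mu$. The lost coverage is $\mu(1-R\mu)\le1/(4R)$.

### 3.3 Matching lower bounds

Each loss in Theorem 1 is unavoidable. Set $\alpha_T=\min\{1,\frac{T}{T-1}\alpha\}$ for $T>1$, and $\alpha_T=1$ for $0<T\le1$.

**Theorem 2 (Hardness).** *Fix rationals $\alpha\in(0,1)$, $R\ge1$, $T>0$ and $\epsilon>0$. There is $c_0>0$ such that, for every sufficiently large $K$, the two cases in each item below are NP-hard to distinguish. The input is a tabulated model with $K$ labels, a budget $k$ and, in (b) and (c), a size $L$.*

*(a) Some $k$ features have $\mathrm{err}_1\le\alpha$; or every set of at most $Tk\ln\ln K$ features has $\mathrm{mis}_R\ge\alpha_T-\epsilon$.*

*(b) Provided that $\alpha+\frac1{2R}\le1$: some $k$ features have $\mathrm{mis}_L\le\alpha$; or every set of at most $c_0k\ln K$ features has $\mathrm{mis}_{RL}\ge\alpha+\frac1{4R}-\epsilon$.*

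*(c) Some $k$ features have $\mathrm{mis}_L\le\alpha$; or every set of at most $Tk\ln\ln K$ features has $\mathrm{mis}_{RL}\ge\alpha_T+\frac{1-\alpha_T}{4R}-\epsilon$.*

*When $K$ is part of the input, (a) also holds for models without a base feature, under quasi-polynomial reductions.*

Since $\mathrm{mis}_L\le\mathrm{err}_L\le\mathrm{err}_1$, Theorems 1(b) and 2(a) determine the threshold for top-$L$ error at every fixed $L$. Suppose that $k$ features attain error $\alpha$, and fix $\beta\in(\alpha,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the worst-case number of features that an efficient algorithm needs to attain error $\beta$ is
$$\Big(\frac{\beta}{\beta-\alpha}+o(1)\Big)\,k\ln\ln K .$$

For sets of variable size, Theorems 1(a) and 2(b) give a sharp transition. Suppose that we accept size $RL$ and miscoverage $\beta>\alpha$, where $\alpha+\frac1{2R}\le1$. If $4R(\beta-\alpha)>1$, then $O(k\ln\ln K)$ features suffice. If $4R(\beta-\alpha)<1$, an efficient algorithm needs $\Omega(k\ln K)$ features, and Proposition 2 below matches this order. Theorem 2(c) shows that the two loss terms add, up to their product.

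### 3.4 Extension to a single ordering and to regression

The best features depend on the coverage level. One efficiently computable ordering nevertheless serves all levels and all budgets.

**Corollary 1 (Universal ordering).** *Fix $\epsilon>0$ and let $K\ge3$. A randomized polynomial-time algorithm outputs an ordering of the features that, with high probability, has the following property. For every $k$, some prefix $G$ of length $O_\epsilon(k\ln\ln K)$ satisfies*
$$\mathrm{mis}_{RL}(G)\le\min_{|S|\le k}\mathrm{mis}_L(S)+\frac1{4R}+\epsilon\qquad\text{for all }L>0,\ R\ge1 .$$

Theorem 1(a) also holds when $Y$ has a density on a region of volume $K$ and size means volume. One only replaces sums over labels by integrals in the proof. For a response in $[0,1]^d$ and a target volume $r^d$ with fixed $r\in(0,1)$, the overhead is $T\ln d+O(1)$.

## 4 Related Work

We build on the conformal information measures of Zhang and Bates (2026). Correia et al. (2024) bound entropy in terms of set size. Neither work gives an approximation guarantee for feature selection. Proposition 1 is a mixture representation of the kind studied by Schervish (1989).

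The closest algorithmic result is that of Krause and Guestrin (2005). They show that Shannon information is submodular under conditional independence, so the analysis of Nemhauser et al. (1978) applies. If $k$ features determine $Y$ exactly, that analysis already gives residual entropy $\epsilon$ after $k\ln(\epsilon^{-1}\ln K)$ steps. Proposition 2 shows that greedy Shannon information loses this rate for every fixed $\alpha>0$.

For noiseless tests and zero error, the approximation threshold has order $\ln K$ (Berman et al., 2005). Ye et al. (2021) and Bhargav et al. (2024) select sources that can be sampled repeatedly, with objectives determined by which labels remain indistinguishable. Guarantees for noisy sequential testing lose at least a logarithmic factor and often depend on the noise (Chen et al., 2015, 2017; Gan et al., 2021; Jia et al., 2024). Their benchmarks choose tests or stopping times adaptively, while ours is a fixed subset.

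Several of our tools are borrowed. The minimization over $s$ imitates the variational formula for conditional value at risk (Rockafellar and Uryasev, 2000), which Wilder (2018) uses in submodular optimization. Tradeoffs of the form $T$ against $T/(T-1)$ are familiar from filtering (Lin and Vitter, 1992). The auxiliary bit in Lemma 1 is that of noise-contrastive estimation (Gutmann and Hyvärinen, 2010), and simulating a competitor's data goes back to Blackwell (1953). Our reductions adapt the partition systems of Lund and Yannakakis (1994) and Feige (1998), and use the smooth games of Khot (2002).

## 5 Comparison of Selection Criteria

We now examine the two rules compared by Zhang and Bates (2026), giving both exact population values. Thus $\Delta_\alpha$ is the decrease in the least expected size at miscoverage $\alpha$.

**Proposition 2 (Existing greedy rules).**

*(a) After $\lceil k\ln K/(2\epsilon^2)\rceil$ steps, greedy Shannon information has $\mathrm{mis}_L(G)\le\mathrm{mis}_L(S)+\epsilon$ for all $L$ and all $|S|\le k$.*

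*(b) Fix $\alpha\in(0,1)$ and an integer $M\ge2$. For each rule below, there are models in which some $k=k(\alpha,M)$ features have $\mathrm{err}_1\le\alpha$, while the first $n$ greedy choices have $\mathrm{mis}_R\ge1-\alpha-R/M$ for all $R$:*

- *Shannon information, with any $K\ge M$ and $n=\lfloor\log_2K/\lceil\alpha^{-1}\log_2M\rceil\rfloor$;*
- *$\Delta_\alpha$, with $K=2M$ and arbitrary $n$.*

Part (a) is a standard argument, included for comparison. The table gives the worst-case overhead needed to come within a large constant factor of the optimal size, at a fixed miscoverage $\beta\in(\alpha,1-\alpha)$.

| Criterion | Features used, divided by $k$ |
|---|---|
| Set-size reduction $\Delta_\alpha$ | unbounded, even for fixed $K$ |
| Shannon information | $\Theta(\ln K)$ |
| Reweighted conformal information | $O(\ln\ln K)$, optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |

## 6 Discussion

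Greedy selection depends strongly on how conformal information is weighted across scales. Set-size reduction looks only near the calibrated threshold and misses progress made elsewhere. Shannon information weights all scales equally and overvalues cases that will never be covered. A weight that decays like $1/\ln\frac1{L\lambda}$ avoids both failures and reaches the computational limit.

**Limitations.** Our size guarantees assume conditional independence and access to the true posterior, although coverage after calibration needs neither. The constant $C$ has order $\epsilon^{-10}$ up to logarithms. The results therefore describe worst-case scaling in $K$, and we make no claim about performance on small benchmarks. For sets of variable size, a gap of at most $\alpha_T/(4R)$ remains when $T$ and $R$ are both finite.

## Appendix A: Proofs

### A.1 Properties of the criterion

The function $g$ is increasing and concave, with
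$$g(0)=0,\qquad xg'(x)=x\ln(1+1/x)\le1,\qquad g(x)\le1+\ln(1+x).$$
Since $\mathbb E[1/p_S]\le K$, every $S$ satisfies
$$\mathbb E\,e^{V_S}\le e^{\bar V},\qquad\text{where }\bar V=1+\ln(1+K/L).\tag{1}$$

#### A.1.1 Proposition 1: Integral representation

Let $f=\Psi_s\circ g$ and $\phi(p)=pf(1/(Lp))$, with $\phi(0)=0$. Then $\mathbb E\Psi_s(V_S)=\mathbb E\sum_y\phi(p(y\mid Z,X_S))$. Writing $x=1/(L\lambda)$, define
$$w_s(\lambda)=-\lambda\phi''(\lambda)=-x^2f''(x)=\Psi_s'(g(x))\frac x{1+x}-\Psi_s''(g(x))\,(xg'(x))^2 .$$
This is positive and asymptotic to $1/\ln x$ as $x\to\infty$. Also $\phi(\lambda)-\lambda\phi'(\lambda)=f'(x)/L\to0$ as $\lambda\to0$. Integration by parts therefore gives
$$\int_0^1\min\{1,p/\lambda\}\,w_s(\lambda)\,d\lambda=\phi(p)-p\phi'(1).$$
Sum over labels, take expectations, and subtract the identities for $S$ and $S\cup\{j\}$. ∎

#### A.1.2 Lemma 1: Pointwise subadditivity

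Fix $G,S\subseteq[m]$ and put $W=(Z,X_G)$. View a predictor $\Gamma^*$ using $S$ as a randomized function of $(W,X_{S\setminus G})$, extended by the empty set to arguments of probability zero.

Fix a value $(y,w)$ of $(Y,W)$ with positive probability. Let $P_j$ be the law of $X_j$ given $(y,w)$, and let $Q_j$ be its law given $w$ alone. Let $P$ and $Q$ be the products of these laws over $j\in S\setminus G$. By conditional independence, $P$ is the true law of $X_{S\setminus G}$ given $(y,w)$. The law $Q$ does not depend on $y$. Define
$$x=\frac1{Lp(y\mid w)},\qquad V=g(x),\qquad \mathrm{tv}=d_{\mathrm{TV}}(P,Q),$$
$$q=\mathbb P_{\xi\sim P}(y\in\Gamma^*(w,\xi)),\qquad r=\mathbb P_{\xi\sim Q}(y\in\Gamma^*(w,\xi)),$$
$$J=\sum_{j\in S\setminus G}\mathbb E\big[V_G-V_{G\cup\{j\}}\mid Y=y,W=w\big].$$

**Lemma 1.** *We have $J\ge\frac{2x}{1+x}\mathrm{tv}^2$ and $J\ge qV-1-g(xr)$.*

*Proof.* Let $B$ be a bit with $\mathbb P(B=1)=1/(1+x)$. Draw $\xi\sim P$ if $B=1$, and $\xi\sim Q$ otherwise. A bit with odds $u$ has entropy $g(u)/(1+u)$. Hence, for any randomized statistic $\zeta$ of $\xi$, with laws $P'$ and $Q'$ in the two cases,
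$$(1+x)\,I(B;\zeta)=g(x)-\sum_{t:P'(t)>0}P'(t)\,g\Big(x\frac{Q'(t)}{P'(t)}\Big).\tag{2}$$
By Bayes' rule, $V_{G\cup\{j\}}=g\big(xQ_j(X_j)/P_j(X_j)\big)$ on the event $(Y,W)=(y,w)$. So (2) gives the equality in
$$J=(1+x)\sum_jI(B;\xi_j)\ge(1+x)\,I(B;\xi).$$
The inequality holds because the $\xi_j$ are independent given $B$.

Apply Pinsker's inequality to $P$ and to $Q$, each against their mixture. This gives $I(B;\xi)\ge2x(1+x)^{-2}\,\mathrm{tv}^2$, which proves the first bound.

For the second, use data processing and (2) with $\zeta=\mathbf 1(y\in\Gamma^*(w,\xi))$:
$$J\ge g(x)-q\,g(xr/q)-(1-q)\,g\big(x/(1-q)\big).$$
Terms with zero coefficient are omitted. Concavity and $g(0)=0$ give $q\,g(xr/q)\le g(xr)$. Since $ug'(u)\le1$, the last term is at most
$$(1-q)g(x)+(1-q)\ln\tfrac1{1-q}\le(1-q)g(x)+1.\qquad∎$$

### A.2 Upper bounds

#### A.2.1 Theorem 1: Greedy guarantee

The constants satisfy
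$$\alpha+\gamma+7\eta=\tfrac T{T-1}\alpha+\epsilon,\qquad T\gamma=b+\eta.\tag{3}$$
We analyze any run with the following two properties, which the exact rule has by (3):

1. each added feature lowers $F$ by at least $b/(Tk)$;
2. at termination, no feature lowers $F$ by more than $\gamma/k$.

*Number of features.* By (1) and Jensen's inequality, $\mathbb EV_\emptyset\le\bar V$. Taking $s=s_0\bar V$ gives $F(\emptyset)\le b\ln\bar V+1+\kappa$. Since $F\ge0$ and $b\ge3\eta$,
$$|G|\le Tk\Big(\ln\bar V+\frac{1+\kappa}{3\eta}\Big).$$
The stated bound follows from $\bar V\le2\ln(e+K/L)$.

*The stopping condition.* If $\gamma>1$, then (a) and (b) are trivial by (3), so assume $\gamma\le1$. In either part, $S$ has a predictor with expected size at most $L$ and miscoverage at most $\alpha$. Replace its output by $\emptyset$ whenever the size exceeds $L/\eta$, and call the result $\Gamma^*$. In part (b) we start from a predictor whose size never exceeds $L$, so nothing changes.

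Evaluate the quantities of Lemma 1 at the random pair $(Y,W)$. Let $\tilde\Gamma=\Gamma^*(W,\xi)$, where $\xi\sim Q$ is drawn independently of $Y$ given $W$. This is a predictor using $G$. Markov's inequality and the size cap give, respectively,
$$\mathbb E[1-q]\le\alpha+\eta,\qquad \mathbb E[xr]\le\frac{\mathbb E|\tilde\Gamma|}{L}\le\frac1\eta.\tag{4}$$

Let $s$ attain the minimum in $F(G)$. This $s$ is feasible for $G\cup\{j\}$, and $\Psi_s$ is concave. Hence
$$F(G)-F(G\cup\{j\})\ge\mathbb E\big[\Psi_s'(V_G)(V_G-V_{G\cup\{j\}})\big].$$
Summing over the at most $k$ features in $S\setminus G$ gives
$$\gamma\ge\mathbb E\frac J{s+V}+\kappa\,\mathbb E\frac J{(1+V)^2}.\tag{5}$$
Both terms are nonnegative by Lemma 1. Apply the second bound of Lemma 1 to the first term, and use $\mathbb Eg(xr)\le g(1/\eta)$ from (4). We obtain
$$\mathbb E\frac{qV}{s+V}\le\gamma+\frac{1+g(1/\eta)}{s_0}=\gamma+\eta.\tag{6}$$
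If $s>s_0$, the first-order condition for $s$ reads $\mathbb E[V/(s+V)]=b$. The left side of (6) would then be at least $b-\mathbb E[1-q]\ge\gamma+2\eta$, a contradiction. Therefore $s=s_0$.

Given $W$, call a label of positive posterior probability *heavy* if $x<\eta$, *light* if $V>A$, and *critical* otherwise. The first two classes are disjoint because $g(\eta)<A$. The indicators below refer to the class of $Y$.

A light label has $V/(s_0+V)\ge1/(1+\eta)$. Thus (6) gives
$$\mathbb E[q\,\mathbf 1_{\rm light}]\le(1+\eta)(\gamma+\eta)\le\gamma+3\eta.\tag{7}$$
A critical label has $V\le A$, and $J\ge\eta\,\mathrm{tv}^2$ by Lemma 1. The second term of (5) therefore gives $\mathbb E[\mathrm{tv}^2\mathbf 1_{\rm crit}]\le(1+A)^2/(\kappa\eta)=\eta^4$, so
$$\mathbb E[\mathrm{tv}\,\mathbf 1_{\rm crit}]\le\eta^2.\tag{8}$$

*A predictor using $G$.* Let $\mathcal H$ be the set of heavy labels. Each has posterior probability above $1/(\eta L)$, so $|\mathcal H|\le\eta L$. By $|q-r|\le\mathrm{tv}$ together with (4), (7) and (8),
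$$\begin{aligned}\mathbb P(Y\notin\mathcal H\cup\tilde\Gamma)&\le\mathbb E[\mathbf 1_{\rm light}]+\mathbb E[(1-r)\mathbf 1_{\rm crit}]\\&\le\mathbb E[1-q]+\mathbb E[q\,\mathbf 1_{\rm light}]+\eta^2\le\alpha+\gamma+5\eta.\end{aligned}\tag{9}$$

*Part (b).* Here $|\mathcal H\cup\tilde\Gamma|\le(1+\eta)L$ always. The $L$ most probable labels carry at least a fraction $1/(1+\eta)$ of the posterior mass of any such set. Hence $\mathrm{err}_L(G)\le\alpha+\gamma+6\eta$, and (3) applies.

*Part (a).* Let $\mu(W)$ be the posterior mass of the critical labels. Output $\mathcal H\cup\tilde\Gamma$ with probability $\theta=\min\{1,R\mu(W)\}$, and output $\mathcal H$ otherwise. The bound (9) already counts all light labels as missed, so it increases by at most
$$\mathbb E[\mu(1-\theta)]\le\max_{u\ge0}u(1-Ru)=\frac1{4R}.$$
The expected size is at most
$$\eta L+R\,\mathbb E\big[\mu(W)\,|\tilde\Gamma|\big]=\eta L+R\,\mathbb E\big[\mathbf 1_{\rm crit}|\tilde\Gamma|\big].$$
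Given $(Y,W)$, the mean sizes of $\tilde\Gamma$ and $\Gamma^*$ differ by at most $(L/\eta)\,\mathrm{tv}$. By (8), the expected size is therefore at most $\eta L+R(L+\eta L)\le(1+2\eta)RL$.

Finally, replace the output by $\emptyset$ with probability $2\eta/(1+2\eta)$. The expected size becomes at most $RL$, and the miscoverage is at most $\alpha+\gamma+7\eta+1/(4R)$. Now apply (3).

*Sampling.* Put $\tau=\eta/(4Tk)$. Suppose that each value of $F$ is estimated within $\tau$, and add a feature only if its estimated gain exceeds $\gamma/k-2\tau$. Both properties of the run then hold, because $\gamma/k-4\tau=b/(Tk)$.

To estimate $F(S)$, use the empirical law $\hat{\mathbb P}$ of $n$ fresh samples of $V_S$. Since $0\le\Psi_s'\le1+\kappa$, the error is at most
$$(1+\kappa)\int_0^\infty\big|\mathbb P(V_S>v)-\hat{\mathbb P}(V_S>v)\big|\,dv,$$
uniformly in $s$. By (1), $\mathbb P(V_S>v)\le\min\{1,e^{\bar V-v}\}$, so the mean error is at most $(1+\kappa)(\bar V+2)/\sqrt n$. Choose $n$ to make this at most $\tau/4$, and take the median of $O(\ln((m+1)/\delta))$ repetitions. A union bound over the at most $(m+1)^2$ evaluations completes the proof. ∎

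#### A.2.2 Corollary 1: Universal ordering

It suffices to prove the claim with $6\epsilon$ in place of $\epsilon$, for $\epsilon<1$. Linear programming duality gives
$$\mathrm{mis}_L(G)=\max_{0\le\lambda\le1}\big\{\mathbb E\min(1,\lambda/p_G)-\lambda L\big\}.$$
The integrand is monotone in $p_G$ and lies in $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, polynomially many samples give a plug-in estimate $\widehat{\mathrm{mis}}$ that is within $\epsilon$ for all $L$, with high probability. The estimate is piecewise linear in $L$.

For each power of two $k\le2m$ and each multiple $\alpha\in[0,1)$ of $\epsilon$, run the greedy rule with $T=1+1/\epsilon$. Do so at every size $L=\epsilon(1+\epsilon)^i$, $i\ge0$, up to the first that exceeds $K$. Keep the output with the smallest $L$, if any, that passes the test
$$\widehat{\mathrm{mis}}_{RL}(G)\le\alpha+\tfrac1{4R}+3\epsilon\quad\text{for all }R\ge1 .$$
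List the kept sets in increasing order of $k$, omit repetitions, and append the remaining features. The sets for budgets up to $2k$ form a prefix of length $O_\epsilon(k\ln\ln K)$.

Now take $|S|\le k$ and $L\in[\epsilon,K]$, since other sizes are trivial. Round $k$, $\mathrm{mis}_L(S)$ and $L$ up to grid values $k'$, $\alpha$ and $L'$. We may assume $\alpha<1$. By Theorem 1, the run at $(k',\alpha,L')$ passes the test. The kept set thus comes from a size at most $L'$, and it has $\mathrm{mis}_{RL'}\le\alpha+1/(4R)+4\epsilon$. Passing from $RL'$ to $RL$ by randomly emptying the output costs at most $\epsilon$. Rounding $\alpha$ costs another $\epsilon$. ∎

### A.3 Lower bounds

For every $\lambda>0$ and every predictor using $S$, we have $\mathbb P(Y\in\Gamma,\ p_S\le\lambda)\le\lambda\,\mathbb E|\Gamma|$. Hence
$$\mathrm{mis}_L(S)\ge\mathbb P(p_S\le\lambda)-\lambda L.\tag{10}$$
The constants of Section 3.1 are not used from here on.

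#### A.3.1 Projection games

A *projection game* is a finite distribution over triples $(u,v,\pi)$. The left vertex $u$ is uniform on a set $U$, $v$ is a right vertex, and $\pi:\Sigma\to\Sigma'$ is a map. The *value* is the maximum of $\mathbb P(\pi(a_u)=c_v)$ over assignments $a_u\in\Sigma$ and $c_v\in\Sigma'$.

We use the following standard result (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For $\delta\in(0,1/2)$, a 3SAT instance of size $N$ reduces in time $N^{O(\log(1/\delta))}$ to a projection game with alphabets of size $\mathrm{poly}(1/\delta)$. The value is $1$ if the instance is satisfiable and at most $\delta$ otherwise.

Call a game *mixing* if $\mathrm{Var}(\mathbb E[f(u)\mid v])\le\delta$ for every $f:U\to[0,1]$. Call it *smooth* if $\mathbb P(\pi(a)=\pi(a')\mid u)\le\delta$ for all $u$ and all $a\ne a'$.

**Lemma 2.** *Let $t=\lceil1/\delta\rceil$. Every game on $U$ yields a mixing game and a smooth game on $U^t$, both with the original value.*

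*Proof.* Draw $i\in[t]$ uniformly, draw $(u_i,v,\pi)$ from the game, and draw the other coordinates of $\mathbf u\in U^t$ independently and uniformly. Left assignments lie in $\Sigma^t$.

In the first game, the right vertex is $v$ and the map is $\mathbf a\mapsto\pi(a_i)$. In the second, the right vertex is $(i,v,\mathbf u_{-i})$ and the map is $\mathbf a\mapsto(\pi(a_i),\mathbf a_{-i})$. Coordinatewise assignments show that the value does not decrease. Conditioning on $(i,\mathbf u_{-i})$ shows that it does not increase.

For the first game, let $f_j(u)=\mathbb E[f(\mathbf u)\mid u_j=u]$. Jensen's inequality and orthogonality of the centered variables $f_j(u_j)$ give
$$\mathrm{Var}(\mathbb E[f\mid v])\le\frac1t\sum_j\mathrm{Var}(f_j)\le\frac{\mathrm{Var}(f)}t\le\delta .$$
In the second game, distinct assignments collide only if $i$ is the sole coordinate where they differ. Given $\mathbf u$, this has probability at most $1/t$. ∎

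In both models below, features are indexed by $U\times\Sigma$. A feature set $S$ defines lists $\mathcal A_u=\{a:(u,a)\in S\}$. Suppose that the value is at most $\delta$, and that $(u,\pi)$ and $(u',\pi')$ are drawn independently given $v$. Then
$$\mathbb P\big(|\mathcal A_u|\le\ell,\ |\mathcal A_{u'}|\le\ell,\ \pi(\mathcal A_u)\cap\pi'(\mathcal A_{u'})\ne\emptyset\big)\le\ell^2\delta.\tag{11}$$
To see this, assign to each $u$ a random member of its list. Independently, for each $v$, draw $(u',\pi')$ given $v$ and assign to $v$ the image of a random member of $\mathcal A_{u'}$. Use arbitrary choices for empty lists. The expected value of this assignment is at least $\ell^{-2}$ times the left side of (11).

#### A.3.2 Lemma 3: The covering model

**Lemma 3.** *Fix a rational $\rho\in(0,1]$, $0<T'<1/\rho$ and $\eta>0$. There is $c_1>0$ such that, for large $K$ and $\delta\le(\ln\ln K)^{-3}$, a mixing game yields a model with at most $K$ labels and these properties.*

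- *If the value is $1$, some $|U|$ features have $\mathrm{err}_1\le1-\rho$.*
- *If the value is at most $\delta$, every $S$ with $|S|\le T'|U|\ln\ln K$ has $p_S\le\exp(-(\ln K)^{c_1})$ with probability at least $1-\eta$.*

*Proof.* Choose $\beta>0$ with $\rho T'<1-3\beta$. Put $h=\lceil2/\beta\rceil$, and fix an integer $n\ge\max\{2h/\beta,\ 8/(\eta\beta^2)\}$. Let $d$ be the largest integer with $2^{\binom nhd}\le K$, so that $\ln d=\ln\ln K-O(1)$.

The label consists of uniform bits $Y_{\mathcal I,j}$, indexed by $h$-subsets $\mathcal I\subseteq[n]$ and by $j\in[d]$. The base feature $Z$ is independent of $Y$ and has three independent parts:

- a right vertex $v$, with $n$ independent draws $(u_i,\pi_i)$ given $v$;
- a set of *active* symbols, containing each $c\in\Sigma'$ independently with probability $\rho$;
- independent uniform indices $\sigma(\mathcal I,j,c)\in\mathcal I$.

Feature $(u,a)$ reveals $Y_{\mathcal I,j}$ exactly when there is $i\in\mathcal I$ such that $u_i=u$, the symbol $\pi_i(a)$ is active, and $\sigma(\mathcal I,j,\pi_i(a))=i$. The features are functions of $(Y,Z)$, so they are conditionally independent.

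Suppose that the value is $1$, and select the features $(u,a_u)$ of a perfect assignment. All symbols $\pi_i(a_{u_i})$ equal $c_v$. With probability $\rho$ this symbol is active, and then every bit is revealed.

Suppose instead that the value is at most $\delta$. For large $K$, the average list size is at most $(1-3\beta)\rho^{-1}\ln d$. Call a list *short* if its size is at most $\ell=(1-2\beta)\rho^{-1}\ln d$. By Markov's inequality, at least a fraction $\beta$ of the lists are short.

By mixing, the fraction of short lists among $\mathcal A_{u_1},\dots,\mathcal A_{u_n}$ has variance at most $\delta+1/n$. By Chebyshev's inequality, at least $\beta n/2\ge h$ of them are short, except with probability $\eta/2+o(1)$. Let $\mathcal I$ consist of the first $h$ such indices. By (11), the sets $\pi_i(\mathcal A_{u_i})$ for $i\in\mathcal I$ are disjoint, except with probability $n^2\ell^2\delta=o(1)$.

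Condition on draws $(u_i,\pi_i)$ with both properties. The number $N_{\rm act}$ of active symbols in these sets is binomial, with mean at most $(1-2\beta)h\ln d$. Since $(1-\beta)(h-1)-(1-2\beta)h\ge1$, Chebyshev's inequality gives
$$N_{\rm act}\le(1-\beta)(h-1)\ln d,$$
except with probability $h/\ln d$.

Condition also on an active set satisfying this bound. Each of these active symbols belongs to exactly one $i\in\mathcal I$. The bits $Y_{\mathcal I,1},\dots,Y_{\mathcal I,d}$ therefore remain hidden independently, each with probability
$$(1-1/h)^{N_{\rm act}}\ge e^{-N_{\rm act}/(h-1)}\ge d^{\beta-1}.$$
At least $d^\beta/2$ bits are hidden with probability $1-o(1)$, and then $p_S\le2^{-d^\beta/2}$. Take $c_1=\beta/2$. ∎

#### A.3.3 Lemma 4: The hidden-type model

**Lemma 4.** *Fix rationals $\mu\in(0,1]$ and $\alpha_0\in[0,1-\mu]$, a constant $\eta>0$, and a finite field $\mathbb F$ with $|\mathbb F|\ge1/\eta$. Let $d$ be large, $M=|\mathbb F|^{2d}$ and $\delta\le d^{-3}$. A smooth game yields a model with at most $M^2$ labels and these properties.*

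- *If the value is $1$, some $|U|$ features have $\mathrm{mis}_L\le\alpha_0+\eta$ at $L=\mu M+\sqrt M$.*
- *If the value is at most $\delta$, every $S$ with $|S|\le\eta d|U|/16$ has $\mathbb P(p_S\le\mu/M)\ge\alpha_0+\mu-\eta$.*

*Proof.* There are three types of label, and the prior is uniform within each type:

- *critical* labels in $[M]$, of total mass $\mu$;
- *rare* labels $(\mathbf y,j)\in\mathbb F^d\times[M]$, of total mass $\alpha_0$;
- *common* labels $\mathbf y\in\mathbb F^d$, with the remaining mass.

The base feature $Z$ is independent of $Y$. It contains $v$, two independent draws $(u_i,\pi_i)$ given $v$, and independent uniform vectors $\omega_c\in\mathbb F^d$ for $c\in\Sigma'$.

Feature $(u,a)$ outputs one field element for each $i\in\{1,2\}$ with $u_i=u$. For a common or rare label, this element is $\langle\omega_{\pi_i(a)},\mathbf y\rangle$. For a critical label, it is a fresh uniform element. The features are conditionally independent.

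Suppose that the value is $1$, and select a perfect assignment. We observe two field elements. They agree for common and rare labels, and they agree with probability $1/|\mathbb F|$ for critical labels. Output all common labels, and add all critical labels if the two elements differ. This predictor has the claimed size and miscoverage.

Suppose instead that the value is at most $\delta$. By Markov's inequality, both lists $\mathcal A_{u_i}$ have size at most $d/4$, except with probability $\eta/2$. By smoothness and (11), the symbols $\pi_i(a)$ for $i\in\{1,2\}$ and $a\in\mathcal A_{u_i}$ are then all distinct, except with probability $d^2\delta$. Their at most $d/2$ vectors are linearly independent, except with probability $|\mathbb F|^{-d/2}$.

These events depend only on $Z$, and they hold together with probability at least $1-\eta$. When they hold, the observed elements are independent and uniform given each type, so the posterior masses of the types equal their prior masses. A critical label then has posterior probability $\mu/M$. A rare label has posterior probability at most $|\mathbb F|^{-d/2}/M\le\mu/M$. ∎

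#### A.3.4 Theorem 2: Hardness

For fixed $K$, all parameters above are constants, and the models have rational tables computable in polynomial time. We pad with labels of probability zero. Let $\eta<\min\{\alpha,\epsilon/3\}$ be a positive rational, and put $\mu=1/(2R)$. Terms $o(1)$ refer to $K\to\infty$.

Choose a rational $\nu\in[\alpha_T-\eta,\alpha_T)$. Then choose a rational $\rho\in(0,1]$ with $\rho<1/T$ and $\nu(1-\rho)<\alpha$. The definition of $\alpha_T$ ensures that any $\rho$ slightly below $\min\{1,1/T\}$ works.

*Part (a).* With probability $\nu$, use the covering model with $T'=T$. Otherwise make the label and all features constant. The base feature records which case occurred. A satisfiable instance gives $k=|U|$ features with $\mathrm{err}_1\le\nu(1-\rho)<\alpha$. For an unsatisfiable instance, (10) gives
$$\mathrm{mis}_R\ge\nu(1-\eta)-R\exp(-(\ln K)^{c_1})\ge\alpha_T-\epsilon .$$

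*Part (b).* Use the hidden-type model with $\alpha_0=\alpha-\eta$ and the largest $d$ such that $M^2\le K$. Then $d=\Theta(\ln K)$. Put $k=|U|$ and $L=\mu M+\sqrt M$. The satisfiable case follows from Lemma 4. In the other case, (10) with $\lambda=\mu/M$ gives
$$\mathrm{mis}_{RL}\ge\alpha-2\eta+\mu-R\mu^2-o(1)\ge\alpha+\frac1{4R}-\epsilon .$$

*Part (c).* Choose an integer $r\ge1$ with $T'=T(1+1/r)<1/\rho$. Take $\delta$ small enough for Lemmas 3 and 4, and let $U$ be the common left vertex set of the two games in Lemma 2. Append an independent uniform coordinate in $[r]$ to the left vertex of the mixing game. This preserves its value and the mixing property.

With probability $\nu$, use the covering model of this padded game. Otherwise use the hidden-type model with
$$\alpha_0=0,\qquad \eta'=\min\{\eta,\ \alpha-\nu(1-\rho)\},\qquad d=\lceil16T(r+1)\ln\ln K/\eta'\rceil,$$
where $\eta'$ replaces $\eta$ in Lemma 4. The base feature records which model is used, and the features of the other model are constant. Put
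$$k=(r+1)|U|,\qquad L=1+(1-\nu)(\mu M+\sqrt M).$$

In the satisfiable case, the two predictors together have expected size at most $L$ and miscoverage at most $\nu(1-\rho)+\eta'\le\alpha$.

In the other case, a set of at most $Tk\ln\ln K$ features meets the budget conditions of both lemmas. Since $M$ is polylogarithmic in $K$, we have $\exp(-(\ln K)^{c_1})\le\mu/M$ for large $K$. Hence (10) gives
$$\mathrm{mis}_{RL}\ge\nu+(1-\nu)(\mu-R\mu^2)-\eta-o(1)\ge\alpha_T+\frac{1-\alpha_T}{4R}-\epsilon .$$

*Removing the base feature in (a).* For a 3SAT instance of size $N$, take $K=N$, $\delta=(\ln\ln N)^{-3}$ and $T'\in(T,1/\rho)$. Then $d=\Theta(\ln N)$, while $t$ and $|\Sigma'|$ are polynomial in $\ln\ln N$. The number of values of $Z$ and the running time are therefore at most $\exp((\ln N)^{1+o(1)})$.

Replace $Y$ by $(Y,Z)$ and each $X_j$ by $(X_j,Z)$, and drop the base feature. The features remain conditionally independent. For nonempty feature sets, $\mathrm{mis}$ and $\mathrm{err}$ are unchanged. The new number $K'$ of labels satisfies $\ln\ln K'=(1+o(1))\ln\ln K$, and the slack $T'>T$ absorbs this change. ∎

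### A.4 Proposition 2: Existing greedy rules

*Part (a).* If the features run out, the claim is trivial. Otherwise, the greedy gains sum to at most $\ln K$, so at some prefix $G'$ every gain is at most $2\epsilon^2/k$. Put $W=(Z,X_{G'})$. Conditional independence gives
$$I(Y;X_S\mid W)\le\sum_{j\in S\setminus G'}I(Y;X_j\mid W)\le2\epsilon^2 .$$
Run the competing predictor on a fresh draw of $X_S$ given $W$. Its expected size is unchanged. By Pinsker's inequality, its coverage changes by at most $\epsilon$.

*Part (b), Shannon information.* With probability $\alpha$, let $Z=0$ and let $Y$ consist of $\lfloor\log_2K\rfloor$ uniform bits. Otherwise let $Z=1$ and let $Y$ be uniform on $[M]$. One feature reveals $Y$ when $Z=1$ and is constant otherwise, so it has $\mathrm{err}_1\le\alpha$.

Each of $n$ decoys reveals its own block of $\lceil\alpha^{-1}\log_2M\rceil$ bits when $Z=0$, and is constant otherwise. A new decoy gains at least $\ln M$ nats, while the useful feature gains $(1-\alpha)\ln M$. Greedy selection therefore takes all decoys first. For the resulting set $G$ we have $p_G=1/M$ whenever $Z=1$, and (10) applies.

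*Part (b), set-size reduction.* Put $K=2M$ and $\zeta=\alpha(1-\alpha)/(2K)$. Let $Z=0$ with probability $\alpha$, let $Z=i$ with probability $\zeta/n$ for each $i\in[n]$, and let $Z=*$ otherwise. The label is uniform on $[K]$ when $Z=0$, and uniform on $[M]$ otherwise.

Decoy $i$ reveals $Y$ when $Z=i$ and is constant otherwise. There are also $k$ conditionally independent weak features, which are constant unless $Z=*$. When $Z=*$, each equals $Y$ with probability $2/(M+1)$, and equals each other element of $[M]$ with probability $1/(M+1)$. By the law of large numbers, the weak features have
$$\mathrm{err}_1\le\alpha(1-1/K)+\zeta+o_{k\to\infty}(1),$$
uniformly in $n$. This is at most $\alpha$ for a suitable $k=k(\alpha,M)$.

Given any decoys and at most one weak feature, every positive posterior probability on $\{Z\ne0\}$ is at least $1/(M+1)>1/K$. The optimal predictor at miscoverage $\alpha$ therefore outputs the posterior support when $Z\ne0$, and $\emptyset$ when $Z=0$. A first weak feature leaves this support unchanged, so it has $\Delta_\alpha=0$. A new decoy has $\Delta_\alpha=\zeta(M-1)/n>0$.

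Greedy selection thus takes all $n$ decoys first. For the resulting set, $\mathbb P(p_G\le1/M)=1-\zeta\ge1-\alpha$, and (10) applies. ∎
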